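# A Short Proof of Sublinear Regret for Online Sparse Linear Regression with Limited Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

In online sparse linear regression, a learner sees only a few features of each example and competes with the best sparse linear predictor. Ito et al. (2017) proved that, under the compatibility condition, $O(\sqrt T)$ regret is attainable in polynomial time, even when the learner observes no more features than its competitor uses. This paper gives a short proof of their theorem, with the same assumptions and a smaller bound. The main observation is that compatibility makes the true weight vector a sharp minimizer of a fixed piecewise-linear function. The weight on the overlooked features is therefore bounded, deterministically, by the error of a single i.i.d. average. The same argument recovers their two bounds for linearly independent features.

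## 1 Introduction

When features are costly to measure, a sequential predictor has to decide which ones to look at. Kale [8] formalized this as *online sparse regression*. In each of $T$ rounds the learner inspects at most $k'$ of $d$ features and predicts a label, and its square loss is compared with that of a $k$-sparse linear predictor. Foster et al. [4] showed that sublinear regret is computationally hard in general.

Ito et al. [6] showed that the problem becomes tractable in a sparse stochastic model if the features are (a) linearly independent or, more generally, (b) compatible. Their most general result, which we regard as the main theorem, is [6, Theorem 7]. It assumes only (b) and allows $k'=k$, so that no observation can be spared for exploration.

**Our contributions.** We prove all three regret bounds of [6] by one argument. Let $\kappa$ be the conditioning parameter defined in Section 3, let $\mathbf w^*$ be the true weight vector with support $S^*$, and put $C_m=\frac{m(m-1)}{d(d-1)}$.

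- For $k'\ge k$, under (a) or (b), Algorithm 1 has expected regret at most $13\sqrt T+4(20\kappa/C_{k'})^4\sum_{i\in S^*}|w_i^*|^{-2}$. This implies Theorems 6 and 7 of [6] for every $T$, constants included.
- The same algorithm has expected regret at most $(13+100\kappa^2/C_{k'})\sqrt T$. This bound does not depend on the sizes of the weights, and its proof uses no concentration inequality.
- For $k'\ge k+2$, a change of schedule gives Algorithm 2, which meets the bounds that Theorem 2 of [6] establishes for a different algorithm.

Our algorithms do not need to know $T$. Under (b) they use the compatibility constant, as does the corresponding algorithm of [6]. Apart from the polynomial-time solvability of linear programs, the only result we quote is Hoeffding's inequality for vectors.

**Overview of our techniques.** Gradient descent on the observed features has regret $O(\sqrt T)$ plus the total squared weight of the unobserved features. To control the latter, we estimate the second moments of the data from randomly chosen features and minimize an *unsquared* residual of the normal equations. With exact moments, the objective grows linearly away from $\mathbf w^*$. An error of size $\delta$ in the moments therefore makes us overlook a weight of only $O(\kappa\delta)$. This holds for all $\delta$ at once, so there is no confidence radius to tune and no initial phase to treat separately. Table 1 compares the ingredients with those of earlier proofs.

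Table 1: Proofs of $O(\sqrt T)$ regret under compatibility without extra observations.

| | Ito et al. [6] | Li et al. [10] | This paper |
|---|---|---|---|
| Estimator | weighted average of regularized dual-averaging iterates | Dantzig selector with a varying threshold | minimizer of a fixed objective |
| Error analysis | regret bound converted to an $\ell_1$ bound | induction over exploration rounds | one deterministic comparison |
| Probability | three deviation bounds, two for martingales | sampling that depends on past estimates | one i.i.d. average |
| Predictor | a second dual-averaging method | online Newton step in epochs | one run of gradient descent |

**Related work.** We keep two features of the design in [6]: exploration in the rounds $1,4,9,\dots$, and the use of separate vectors for selection and prediction. The closest later work is by Li et al. [10]. They use the same schedule, and they compare the predictor with the restriction of $\mathbf w^*$ to the observed set, as our Lemma 2 does. In a differently normalized model with Gaussian noise, they obtain high-probability bounds that are inverse-square in the smallest weight and have a better dependence on $d$ than ours. We do not reprove those bounds. Kale et al. [9] combined moment estimates with linear programming earlier, assuming restricted isometry and extra observations. Like these two methods, ours needs more computation than the first-order methods of [6]. Cao et al. [2] study minimax regret without conditions on the features, using algorithms that enumerate all supports.

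Our objective under (b) is the penalized $\ell_1$-recovery of Juditsky and Nemirovski [7], applied to estimated moments as in regression with missing data [11, 14]. The stability of sharp minima is classical [13], and the cone argument in Lemma 1 is standard for the Lasso [1]. Importance weighting of features follows [3, 5], the exchange argument in Lemma 3 is a variant of truncation lemmas in [6, 9], and the analysis of gradient descent is due to Zinkevich [15]. Our contribution is the short proof obtained by combining these tools.

## 2 Problem setting

**Online sparse linear regression.** We use the model of [6]. Let $\|\cdot\|$ be the Euclidean norm and $\|\cdot\|_F$ the Frobenius norm. For $S\subseteq[d]$, let $\mathbf w_S$ be $\mathbf w$ with the entries outside $S$ set to zero, and let $S^c=[d]\setminus S$.

The example $(\mathbf x_t,y_t)\in\mathbb R^d\times\mathbb R$ of round $t$ satisfies $\|\mathbf x_t\|\le1$ and $|y_t|\le1$. The learner picks $S_t\subseteq[d]$ with $|S_t|\le k'$, sees $D_t\mathbf x_t:=(\mathbf x_t)_{S_t}$, predicts $\hat y_t$, and then receives $y_t$. We take $1\le k\le k'\le d$ and $k'\ge2$. The last condition is also needed in [6], whose bounds divide by $C_{k'}$.

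**Assumption (1)** The labels are $y_t=\mathbf w^{*\top}\mathbf x_t+\epsilon_t$, where $\|\mathbf w^*\|\le1$. The sequences $(\mathbf x_t)$ and $(\epsilon_t)$ are each i.i.d. and are independent of one another, with $\mathbf E[\epsilon_t]=0$ and $\mathbf E[\epsilon_t^2]=\sigma^2$.

**Assumption (2)** The support $S^*$ of $\mathbf w^*$ has at most $k$ elements.

Both assumptions are in force throughout.

**Regret.** For a fixed $\mathbf w\in\mathbb R^d$, we bound the expectation of

$$R_T(\mathbf w)=\sum_{t=1}^T(\hat y_t-y_t)^2-\sum_{t=1}^T(\mathbf w^\top\mathbf x_t-y_t)^2 .$$

## 3 Assumptions on features and sharp minima

Let $V=\mathbf E[\mathbf x_t\mathbf x_t^\top]$, and let $\sigma_d^2$ be its smallest eigenvalue. The two conditions of [6] are as follows.

(a) **Linear independence of features:** $\sigma_d>0$.

(b) **Compatibility:** for some $\phi_0>0$, every $\Delta\in\mathbb R^d$ with $\|\Delta_{(S^*)^c}\|_1\le2\|\Delta_{S^*}\|_1$ satisfies $\phi_0^2\|\Delta_{S^*}\|_1^2\le k\,\Delta^\top V\Delta$.

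Collect the second moments in the $d\times(d+1)$ matrix

$$M=\mathbf E[\mathbf x_t(\mathbf x_t^\top,y_t)]=(V,\ V\mathbf w^*).$$

Writing $\mathbf w^+=(\mathbf w^\top,-1)^\top$, we have $M\mathbf w^+=V(\mathbf w-\mathbf w^*)$. For any $d\times(d+1)$ matrix $A$, define

$$
\begin{aligned}
&\text{under (a):}&F_A(\mathbf w)&=\|A\mathbf w^+\|,&\kappa&=1/\sigma_d^2;\\
&\text{under (b):}&F_A(\mathbf w)&=\|A\mathbf w^+\|_\infty+\mu\|\mathbf w\|_1,&\kappa&=3/\mu=18k/\phi_0^2,
\end{aligned}
$$

where $\mu=\phi_0^2/(6k)$. Conditions (a) and (b) enter the regret analysis only through the next lemma.

**Lemma 1.** *For every $\mathbf w\in\mathbb R^d$, we have $\|\mathbf w-\mathbf w^*\|\le\kappa\,(F_M(\mathbf w)-F_M(\mathbf w^*))$.*

*Proof.* Let $\Delta=\mathbf w-\mathbf w^*$. Under (a), the claim is $\sigma_d^2\|\Delta\|\le\|V\Delta\|$, which is immediate. Under (b), put $\alpha=\|\Delta_{S^*}\|_1$ and $\beta=\|\Delta_{(S^*)^c}\|_1$. The triangle inequality gives

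$$F_M(\mathbf w)-F_M(\mathbf w^*)\ge\|V\Delta\|_\infty+\mu(\beta-\alpha).$$

If $\beta\ge2\alpha$, then $\beta-\alpha\ge(\alpha+\beta)/3$. If $\beta<2\alpha$, then $\phi_0^2\alpha^2\le k\Delta^\top V\Delta\le3k\alpha\|V\Delta\|_\infty$, so $\|V\Delta\|_\infty\ge2\mu\alpha$. In both cases the right-hand side is at least $\mu(\alpha+\beta)/3\ge\|\Delta\|/\kappa$. □

## 4 Algorithm without extra observations

Algorithm 1 observes random features when $t$ is a perfect square, and its current guess of the support otherwise. It has three components.

**Computing $\hat M_s$.** In the $s$-th exploration round, draw a fresh uniformly random set $Q_s\subseteq[d]$ of size $m\ge2$. The probability $p_{ij}=\mathrm{Prob}[i,j\in Q_s]$ equals $C_m$ for $i\ne j$, and equals $m/d\ge C_m$ for $i=j$. From the example $(\mathbf x,y)$ of that round, form the $d\times(d+1)$ matrix $Z_s$ with entries

$$(Z_s)_{ij}=\frac{x_ix_j}{p_{ij}},\qquad (Z_s)_{i,d+1}=\frac{x_iy}{p_{ii}}\qquad(i,j\in Q_s)$$

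and zeros elsewhere. Set $\hat M_s=(Z_1+\dots+Z_s)/s$.

**Computing $U_s$.** The procedure $\texttt{Select}(A,n)$ finds a minimizer $\mathbf v\in\mathbb R^d$ of $F_A$ and returns the indices of the $n$ largest values $|v_i|$, with all ties resolved by a fixed rule. Finding $\mathbf v$ is a least-squares problem under (a), and a linear program with $O(d)$ variables and constraints under (b). Either takes polynomial time. The guess $U_s$ is obtained by applying this procedure to $\hat M_s$.

**Computing $\mathbf w_t$.** Let $\Pi$ be the Euclidean projection onto the unit ball. Starting from $\mathbf w_1=\mathbf 0$, predict and update by

$$\hat y_t=\mathbf w_t^\top D_t\mathbf x_t,\qquad \mathbf w_{t+1}=\Pi\Big(\mathbf w_t-\frac{\hat y_t-y_t}{\sqrt t}\,D_t\mathbf x_t\Big).\tag{1}$$

> **Algorithm 1.** Set $m=k'$. In each round $t=1,2,\dots$, let $s=\lfloor\sqrt t\rfloor$ and do the following.
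>
> 1. Take $S_t=Q_s$ if $t=s^2$, and $S_t=U_s$ otherwise.
> 2. Observe $D_t\mathbf x_t$, predict, receive $y_t$, and update according to (1).
> 3. If $t=s^2$, compute $\hat M_s$ and $U_s=\texttt{Select}(\hat M_s,k')$.

**Regret bound of Algorithm 1.** The main result is the following.

**Theorem 1.** *Assume (a) or (b), and let $C=C_{k'}$. Algorithm 1 runs in polynomial time, and for all $T\ge1$ and $\mathbf w\in\mathbb R^d$ it satisfies*

$$\mathbf E[R_T(\mathbf w)]\le13\sqrt T+\min\left\{\frac{100\kappa^2}{C}\sqrt T,\ \ 4\Big(\frac{20\kappa}{C}\Big)^4\sum_{i\in S^*}\frac1{|w_i^*|^2}\right\}.\tag{2}$$

In our notation, Theorems 6 and 7 of [6] assert the existence of polynomial-time algorithms with expected regret at most

$$8(1+\sqrt d)\sqrt{T+1}+E_T+4\sum_{i\in S^*}|w_i^*|\left(\Big(\frac{c\,\kappa}{C|w_i^*|^2}\Big)^2+1\right)^2 .$$

Here $E_T\ge0$ is a sum of exponential terms, $c=64$ under (a), and $c=576$ under (b). The first term exceeds $13\sqrt T$. The last is at least $4(c\kappa/C)^4\sum_{i\in S^*}|w_i^*|^{-7}$. Since $c>20$ and $|w_i^*|\le1$, Theorem 1 implies both theorems.

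The proof takes three more lemmas. The first reduces the regret to the weight of the unobserved features.

**Lemma 2.** *If each $S_t$ is independent of $(\mathbf x_t,\epsilon_t)$, then the predictions (1) satisfy*

$$\mathbf E[R_T(\mathbf w)]\le12\sqrt T+\sum_{t=1}^T\mathbf E\big[\|\mathbf w^*_{S_t^c}\|^2\big].$$

*Proof.* Let $e_t=\hat y_t-y_t$, $e_t^*=\mathbf w^{*\top}D_t\mathbf x_t-y_t$ and $r_t=\|\mathbf w_t-\mathbf w^*\|^2$, so that $|e_t|\le2$ and $r_t\le4$. Projection does not increase the distance to $\mathbf w^*$, so $r_{t+1}\le r_t-2e_t(e_t-e_t^*)/\sqrt t+4/t$. Hence

$$e_t^2-e_t^{*2}\le2e_t(e_t-e_t^*)\le\sqrt t\,(r_t-r_{t+1})+4/\sqrt t .$$

Summing over $t\le T$ gives

$$\sum_{t=1}^T(e_t^2-e_t^{*2})\le\sum_{t=1}^T(\sqrt t-\sqrt{t-1})\,r_t+8\sqrt T\le12\sqrt T .$$

Now $e_t^*=-(\mathbf w^*_{S_t^c})^\top\mathbf x_t-\epsilon_t$, where $\epsilon_t$ has mean zero and is independent of $(S_t,\mathbf x_t)$. Thus $\mathbf E[e_t^{*2}]\le\mathbf E[\|\mathbf w^*_{S_t^c}\|^2]+\sigma^2$. Likewise, $\mathbf E[(\mathbf w^\top\mathbf x_t-y_t)^2]\ge\sigma^2$, and the claim follows. □

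The second lemma bounds the overlooked weight by the error in the moments. It involves no randomness.

**Lemma 3.** *For any $d\times(d+1)$ matrix $A$ and any $k\le n\le d$, the set $U=\texttt{Select}(A,n)$ satisfies $\|\mathbf w^*_{U^c}\|\le5\kappa\|A-M\|_F$.*

*Proof.* Let $\delta=\|A-M\|_F$. Since $\|\mathbf w^*\|\le1$, we may assume $\kappa\delta\le1/5$. Let $\mathbf v$ be the chosen minimizer of $F_A$, and put $\Delta=\mathbf v-\mathbf w^*$.

For every $\mathbf w$ we have $|F_A(\mathbf w)-F_M(\mathbf w)|\le\delta\|\mathbf w^+\|$. Moreover, $\|(\mathbf w^*)^+\|\le\sqrt2$ and $\|\mathbf v^+\|\le\sqrt2+\|\Delta\|$. Lemma 1 and $F_A(\mathbf v)\le F_A(\mathbf w^*)$ therefore give

$$\|\Delta\|\le\kappa\,(F_M(\mathbf v)-F_M(\mathbf w^*))\le\kappa\delta\,(2\sqrt2+\|\Delta\|)\le2\sqrt2\,\kappa\delta+\|\Delta\|/5,$$

that is, $\sqrt2\,\|\Delta\|\le5\kappa\delta$.

Since $|U|\ge|S^*|$, we can assign to each $i\in S^*\setminus U$ a distinct $j\in U\setminus S^*$. For such a pair, $|v_i|\le|v_j|=|\Delta_j|$, so

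$$|w_i^*|^2\le(|\Delta_i|+|\Delta_j|)^2\le2\Delta_i^2+2\Delta_j^2.$$

The pairs are disjoint, and summing over them yields $\|\mathbf w^*_{U^c}\|\le\sqrt2\,\|\Delta\|$. □

The third lemma bounds the error in the moments. It uses Hoeffding's inequality for vectors [12, Theorem 3.5]: if $Y_1,\dots,Y_s$ are independent mean-zero random vectors in a Euclidean space with $\|Y_j\|\le B$, then

$$\mathrm{Prob}\Big[\Big\|\frac1s\sum_{j=1}^sY_j\Big\|\ge r\Big]\le2\exp\Big(-\frac{sr^2}{2B^2}\Big)\qquad(r>0).\tag{3}$$

**Lemma 4.** *The error $\delta_s=\|\hat M_s-M\|_F$ satisfies*

$$\mathbf E[\delta_s^2]\le\frac2{C_ms}\qquad\text{and}\qquad\mathrm{Prob}[\delta_s\ge r]\le2\exp\Big(-\frac{sC_m^2r^2}{16}\Big)\quad(r>0).$$

*Proof.* The matrices $Z_j$ are i.i.d. with mean $M$. We have $\|\mathbf x(\mathbf x^\top,y)\|_F^2\le2$, and every entry is sampled with probability at least $C_m$. Hence $\mathbf E[\|Z_j\|_F^2]\le2/C_m$ and $\|Z_j\|_F\le\sqrt2/C_m$. The first claim follows from $\mathbf E[\delta_s^2]\le\mathbf E[\|Z_1\|_F^2]/s$. The second is (3) with $Y_j=Z_j-M$ and $B=2\sqrt2/C_m$. □

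*Proof of Theorem 1.* There are at most $\sqrt T$ exploration rounds, and each contributes at most $1$ to the sum in Lemma 2. The set $U_s$ is used in the $2s$ rounds strictly between $s^2$ and $(s+1)^2$. Hence

$$\mathbf E[R_T(\mathbf w)]\le13\sqrt T+\sum_{s=1}^{\lfloor\sqrt T\rfloor}2s\,\mathbf E\big[\|\mathbf w^*_{U_s^c}\|^2\big].\tag{4}$$

By Lemmas 3 and 4, each summand is at most $2s\cdot25\kappa^2\cdot2/(Cs)=100\kappa^2/C$. This proves the first bound in (2).

For the second, fix $i\in S^*$ and let $a_i=(Cw_i^*/(20\kappa))^2$. If $i\notin U_s$, then $\delta_s\ge|w_i^*|/(5\kappa)$ by Lemma 3. By Lemma 4, this has probability at most $2e^{-a_is}$. The sum in (4) is therefore at most

$$\sum_{i\in S^*}|w_i^*|^2\sum_{s\ge1}4s\,e^{-a_is}=\sum_{i\in S^*}\frac{|w_i^*|^2}{\sinh^2(a_i/2)}\le\sum_{i\in S^*}\frac{4|w_i^*|^2}{a_i^2}=4\Big(\frac{20\kappa}{C}\Big)^4\sum_{i\in S^*}\frac1{|w_i^*|^2}.\qquad\square$$

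## 5 Algorithm with extra observations

When $k'\ge k+2$, the spare observations allow exploration in every round. Fix an integer $k_1$ with $k\le k_1\le k'-2$.

> **Algorithm 2.** Set $m=k'-k_1$ and $U_0=\emptyset$. In each round $t$, take $S_t=U_{t-1}\cup Q_t$, and predict and update according to (1). Then compute $\hat M_t$, using only the features in $Q_t$ to form $Z_t$, and set $U_t=\texttt{Select}(\hat M_t,k_1)$.

**Theorem 2.** *Assume (a) or (b), and let $C=C_{k'-k_1}$. Algorithm 2 runs in polynomial time, and for all $T\ge1$ and $\mathbf w\in\mathbb R^d$ it satisfies*

$$\mathbf E[R_T(\mathbf w)]\le13\sqrt T+10\sqrt2\,\kappa\sqrt{T/C}.$$

*Under (a), the right-hand side is at most $12\sqrt2\,\sigma_d^{-2}\sqrt{T/C}$.*

*Proof.* Round $1$ contributes at most $1\le\sqrt T$ to the sum in Lemma 2. For $s\ge1$, Lemmas 3 and 4 together with $\|\mathbf w^*\|\le1$ show that round $s+1$ contributes at most

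$$\mathbf E\big[\|\mathbf w^*_{U_s^c}\|\big]\le5\kappa\,\mathbf E[\delta_s]\le5\kappa\sqrt{2/(Cs)}.$$

Summing over $s<T$ proves the first claim.

Under (a), $\operatorname{tr}V\le1$ gives $\kappa\ge d$, and $2\le m\le d-1$ gives $C\le(d-2)/d$. Thus $\kappa^2/C\ge d^3/(d-2)\ge27$, and so $13\le2\sqrt2\,\kappa/\sqrt C$. □

Theorem 2 of [6] gives, for a positive nondecreasing sequence $(\lambda_t)$, the bound

$$\frac3{\sigma_d^2}\Big(\frac{16}{C}\sum_{t=1}^T\frac1{\lambda_t}+\frac{\lambda_{T+1}}2\Big),$$

and after tuning, $24\,\sigma_d^{-2}\sqrt{(T+1)/C}$. Both are at least $12\sqrt2\,\sigma_d^{-2}\sqrt{T/C}$, the former by $\lambda_t\le\lambda_{T+1}$ and the AM–GM inequality. Algorithm 2 therefore meets both bounds.
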